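# Sample complexity of optimization under rare chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for rare chance constraints usually treat the distribution of the uncertainty as known. In practice it is often a Gaussian mixture fitted to data that contain no failures. We determine how much data such a fit needs. For mixtures of $M$ components with weights bounded below and arbitrary means and covariances, order $\log^{4M-2}(1/\alpha)$ observations are necessary and sufficient to solve a chance constrained problem up to a constant factor in the risk threshold $\alpha$. One fit serves all constraint functions simultaneously, including nonconvex, nonsmooth and joint ones. We also find the exact order at every accuracy from small relative error to logarithmic accuracy, and show that the exponent falls to $4(M-k)+2$ when $k$ components are separated. With $O(\log^2(1/\alpha))$ components, the requirement rises to at least order $1/\alpha$. The upper bounds follow from a dimension-free inequality, with optimal exponent, that converts total variation distance between mixtures into relative error on every rare event.

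## 1. Introduction

Keeping the probability of a blackout, a structural failure or a large loss below a prescribed level leads to problems of the form
$$
\underset{u\in\mathcal U}{\text{minimize}}\;\; J(u)\qquad\text{subject to}\quad P\big(F(u,\xi)\ge z\big)\le\alpha,\qquad \alpha\ll1. \tag{1.1}
$$
Here $u$ is the decision, $J$ is its cost, and the uncertainty $\xi\in\mathbb R^n$ has distribution $P$.

Tong, Subramanyam and Rao [1] approximated (1.1) by formulations whose size does not depend on $\alpha$ when $P$ is a Gaussian mixture. They proposed fitted mixtures as a route to general distributions. In their portfolio study, mixtures with two or three components are fitted to 1,000 observations and then used at probabilities of $10^{-4}$ and below.

This removes rarity from the computation, but it leaves a statistical question. The fitted model is used far outside the range of the data, and the optimizer is free to exploit any error it has there. How many observations make the resulting decision reliable?

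To state the question precisely, write
$$
L=\log(1/\alpha),\qquad \mathcal U_P(\alpha)=\{u\in\mathcal U: P(F(u,\xi)\ge z)\le\alpha\}.
$$
We call a decision $\hat u$ **$t$-accurate** if
$$
\hat u\in\mathcal U_P(e^{t}\alpha)\qquad\text{and}\qquad J(\hat u)\le J(u)\ \text{ for all }u\in\mathcal U_P(e^{-t}\alpha).
$$
Small $t$ means small relative error in the risk. Constant $t$ means the right order of magnitude. Taking $t$ proportional to $L$ gives the logarithmic accuracy of large deviation theory. For exact feasibility, one replaces $\alpha$ by $e^{-t}\alpha$.

### 1.1. Overview of methodology and contributions

Suppose that $P$ has at most $M$ components, that their weights are bounded below, and that $k$ of them are separated from one another. The case $k=1$ imposes no separation. We show that the number of observations needed for a $t$-accurate decision with confidence $1-\beta$ is of exact order
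$$
\left(\frac{L^{d}}{\max\{t,t^{d}\}}\right)^{2}\log\frac1\beta,\qquad d=2(M-k)+1. \tag{1.2}
$$
The precise parameter ranges are in Theorems 5.1 and 5.2. Our contributions are the following.

1. We prove that two mixtures at total variation distance $\eta$ agree on every event of probability $\alpha$ up to relative error $O(\eta L^d)$, whenever this quantity is small (Theorem 4.2). The constant does not depend on the dimension, the means or the covariances.
2. We deduce that solving (1.1) under one fitted mixture attains (1.2), for all $J$, $F$ and $\mathcal U$ at once. The dimension enters polynomially.
3. We prove that no method improves on (1.2), even for one linear constraint in one variable.
4. We show that the gain over $1/\alpha$ disappears with $O(L^2)$ components, even if no weight is much smaller than the average (Proposition 5.3).

The main difficulty is that nearly equal components can cancel in the bulk of the distribution and still differ in the tail. In one dimension, the number of sign changes limits this cancellation. That argument needs real parameters, whereas dimension-free estimates for Hermite moments use complex Gaussian vectors. Lemma 3.3 connects the two. We then follow the cancellation from the scale of the data to the scale of the rare event.

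Section 2 reviews related work. Section 3 proves the moment estimates, and Section 4 turns them into tail estimates. Section 5 establishes (1.2), Section 6 gives applications, and Section 7 discusses what remains open.

### 1.2. Notation and setup

We write $\gamma$ for the standard Gaussian measure and $\Phi$ for the standard normal distribution function. For a signed measure, $\|\nu\|_1=|\nu|(\mathbb R^n)$. All Gaussians are nondegenerate.

Let $\mathcal G_n(M,w)$ be the set of mixtures of at most $M$ Gaussians on $\mathbb R^n$ with all weights at least $w$. Such a mixture is **$(k,\kappa)$-separated** if $k$ of its components have pairwise $\|\cdot\|_1$-distance at least $\kappa$, where $0<\kappa\le1$. Every mixture is $(1,1)$-separated.

We assume only that $F(u,\cdot)$ is Borel measurable. Joint constraints are covered by taking $F$ to be a maximum. Constants $C,c>0$ may change from line to line and never depend on $n$.

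For a homogeneous polynomial $h$ on $\mathbb C^n$, put $\|h\|^2=\mathbb E|h(Z)|^2$, where $Z$ is standard complex Gaussian. In degree $j$, the norm $\|h\|$ is $\sqrt{j!}$ times the Frobenius norm of the symmetric coefficient tensor.

We use four known facts.

- **(F1) Hypercontractivity [18].** A polynomial of degree $j$ in Gaussian variables satisfies $\|h\|_{L^q}\le(q-1)^{j/2}\|h\|_{L^2}$ for $q\ge2$. In particular, $\|gh\|\le C\|g\|\|h\|$ in bounded degree.
- **(F2) Anticoncentration [19].** If it is nonconstant, it also satisfies $\mathbb P(|h|\le\varepsilon\|h\|_{L^2})\le C_j\varepsilon^{1/j}$.
- **(F3) Sign changes [8, Proposition 7].** A real linear combination of $m$ univariate Gaussian densities changes sign at most $2m-2$ times. The reference assumes distinct variances, but the bound on sign changes passes to pointwise limits.
- **(F4) Density estimation [17, Chapter 6], with the VC bound quoted in [16].** Let $P\in\mathcal G_n(M,w)$, and draw $N$ independent observations from a distribution $P'$. With probability at least $1-\beta$, the minimum distance estimator $Q\in\mathcal G_n(M,w)$ satisfies
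$$
\|Q-P\|_1\le 2\|P'-P\|_1+C\sqrt{\big(M^4n^4+\log(1/\beta)\big)/N}.
$$

Except in Section 6.2, we take $P'=P$.

## 2. Literature review

### 2.1. Sampling-based and large deviation methods

Scenario and sample average approximations use at least order $1/\alpha$ observations [2, 3]. Large deviation formulations [1], decision scaling [4] and mixed-integer formulations for mixtures [5] address the cost of solving (1.1) when the distribution is given or can be simulated.

Scaling laws as $\alpha\to0$ appear in [6, 7]. Deo and Murthy [7] also use them to extrapolate from data to risks below $1/N$. Their approach is nonparametric and asymptotic, and it relies on scaling properties of the constraints. Our bounds use a parametric model, but they hold at finite sample sizes and for arbitrary constraints.

### 2.2. Estimation of Gaussian mixtures

Kalai, Moitra and Valiant [8] and Moitra and Valiant [9] used sign changes to identify a univariate mixture from $4M-2$ moments. Sharp rates for recovering mixture parameters are studied in [10, 11], and for location-scale mixtures in the recent preprints [12]. Our lower bound uses the moment matching method of this literature. Its dependence on $M-k$ parallels the rates of Heinrich and Kahn [11], and grouping components across scales is also used in [9, 11].

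Comparisons of statistical distances for location mixtures appear in [13, 14]. The closest precedent for our inequality is due to Liu and Moitra [15]. For suitably conditioned mixtures, they show that finitely many Hermite moments determine total variation up to logarithmic factors. We adopt their generating functions, and Lemma 3.1 is a version of their recurrence. Those results concern global distances and do not give the growth of relative error in the tail, which is what determines (1.2).

## 3. Moment estimates for sums of Gaussians

Throughout this section $m$ is fixed and $K=2m-2$. Sums with fewer than $m$ terms are covered by repeating a term with coefficient zero.

### 3.1. One variable

For $\theta=(a,b)\in\mathbb C^2$, put $|\theta|=\max\{|a|,|b|^{1/2}\}$ and $e_\theta(\tau)=\exp(a\tau+b\tau^2/2)$. Consider
$$
f=\sum_{i=1}^m c_ie_{\theta_i}=\sum_{j\ge0}f_j\tau^j,\qquad f^I=\sum_{i\in I}c_ie_{\theta_i}.
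$$

**Lemma 3.1 (Recurrence).** *There are $D\ge\max\{K,2\}$ and $C$, depending only on $m$, with the following property. If $c_i,\theta_i$ are complex and $|\theta_i|\le\rho$, then*
$$
|f_l|\le C^l\,l^{-l/2}\max_{j\le D}\rho^{\,l-j}|f_j|\qquad(l>D).
$$

*Proof.* We use the Noetherian argument of [20]. Grade $\mathcal R=\mathbb C[a_1,\dots,a_m,b_1,\dots,b_m]$ by $\deg a_i=1$ and $\deg b_i=2$. The derivative $f^{(j)}(0)$ is linear in the $c_i$, and its coefficient vector in $\mathcal R^m$ is homogeneous of degree $j$.

Since $\mathcal R^m$ is Noetherian, for some $D\ge\max\{K,2\}$ there is an identity
$$
f^{(D+1)}(0)=\sum_{j\le D}g_j(a,b)f^{(j)}(0),
$$
with $g_j$ homogeneous of degree $D+1-j$. The translate $f(\tau+\cdot)$ is a sum of the same type with $a$ replaced by $a+\tau b$. Hence
$$
f^{(D+1)}(\tau)=\sum_{j\le D}g_j(a+\tau b,b)f^{(j)}(\tau).
$$
The coefficient of $\tau^i$ in $g_j(a+\tau b,b)$ has degree $s=D+1-j+i$, and it vanishes unless $i\le s/2$. Differentiating $l-D-1$ times at zero therefore gives
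$$
|f^{(l)}(0)|\le C_0\sum_{s=1}^{l}(\rho\sqrt l)^s|f^{(l-s)}(0)|.
$$
We may assume $\rho>0$. Since $C_0\sum_{s\ge1}(C_0+1)^{-s}=1$, induction yields
$$
|f^{(l)}(0)|\le\big((C_0+1)\rho\sqrt l\big)^l\max_{j\le D}\rho^{-j}|f^{(j)}(0)|.
$$
Divide by $l!\ge(l/e)^l$. ∎

For real parameters, the coefficients up to order $K$ already suffice. They also control each separated part of the sum.

**Lemma 3.2 (Real parameters).** *Let $c_i,\theta_i$ be real with $|\theta_i|\le R$. Suppose that $|\theta_i-\theta_j|\ge1/R$ whenever $i\in I$ and $j\notin I$, where $I$ may contain all indices. Then*
$$
\max_{l\le D}|f^I_l|\le C(m,R)\max_{j\le K}|f_j|.
$$

*Proof.* Suppose that no constant works, and take a sequence of counterexamples with constants tending to infinity. We may assume that $I$ is fixed and each $\theta_i$ converges. Group the indices by their limits, and let $\theta_S$ be the limit for group $S$. Then $I$ is a union of groups. Write
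$$
f=\sum_S g_S\,e_{\theta_S},\qquad g_S=\sum_{i\in S}c_ie_{\theta_i-\theta_S}.
$$
Scale the $c_i$ so that the largest modulus of a Taylor coefficient of order at most $D$, among all the $g_S$, equals one. This is possible because otherwise every $g_S$ vanishes, by Lemma 3.1.

Let $\rho\to0$ bound the distances $|\theta_i-\theta_S|$ for $i\in S$. We have $|\tau|^ll^{-l/2}\le e^{|\tau|^2/2}$. So by Lemma 3.1, the terms of $g_S$ of order above $D$ sum to $O(\rho)e^{|\tau|^2/2}$. Along a subsequence,
$$
f\longrightarrow f^\infty=\sum_S\pi_Se_{\theta_S}\quad\text{locally uniformly on }\mathbb C,\qquad |f(\tau)|\le Ce^{C|\tau|^2},
$$
where the $\pi_S$ are real polynomials, not all zero. The functions $e_{\theta_S}$ have distinct exponential growth as $\tau\to+\infty$, so $f^\infty\ne0$. The coefficients $f^I_l$ with $l\le D$ stay bounded. The assumed failure thus forces $f^\infty_j=0$ for all $j\le K$.

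Fix $\sigma$ large. The function $f(\mathrm i\omega)e^{-\sigma^2\omega^2/2}$ is the Fourier transform of the density $\psi$ of $\sum_ic_i\mathcal N(a_i,\sigma^2+b_i)$. By dominated convergence, $\psi$ tends uniformly to a function $\psi^\infty$ with transform $f^\infty(\mathrm i\omega)e^{-\sigma^2\omega^2/2}$. This limit is a nonzero sum of polynomials times Gaussian densities, and its moments of order at most $K$ vanish.

By (F3), $\psi^\infty$ has at most $K$ sign changes. Some nonzero polynomial $\pi$ of degree at most $K$ therefore satisfies $\pi\psi^\infty\ge0$. Then $\int\pi\psi^\infty>0$, a contradiction. ∎

### 3.2. Real evaluation points

We want to apply Lemma 3.2 along a line in $\mathbb C^n$. A real Gaussian direction loses powers of $n$, because a quadratic form evaluated there has mean equal to its trace. A complex Gaussian direction loses nothing, but it makes the parameters complex. The next lemma gives a direction with neither defect.

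**Lemma 3.3 (Real evaluation points).** *Let $a_1,\dots,a_m$ be linear forms and $b_1,\dots,b_m$ quadratic forms on $\mathbb C^n$, all with real coefficients. Let $h_1,\dots,h_p$ be homogeneous polynomials of degree at most $D$. There is $v\in\mathbb C^n$ such that all $a_i(v)$ and $b_i(v)$ are real and*
$$
C^{-1}\|h_j\|\le|h_j(v)|\le C\|h_j\|\qquad(j\le p),
$$
*where $C$ depends only on $m$, $p$ and $D$.*

*Proof.* Discard zero polynomials and normalize $\|h_j\|=1$. Let $s\le pD$ be the sum of the degrees, and put $\ell=(2m+1)(2p^2D^2+1)$.

*Reduction to dimension $\ell$.* Let
$$
\mathcal V=\{x+\mathrm iy:\ x,y\in\mathbb R^\ell\text{ orthonormal}\},
$$
with its invariant probability measure. Let $X$ be an $n\times\ell$ matrix with independent $\mathcal N(0,1/2)$ entries. For each $\zeta\in\mathcal V$, the vector $X\zeta$ is standard complex Gaussian. Hence $\mathbb E\int_{\mathcal V}|h_j(X\zeta)|^2\,d\zeta=1$.

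Polynomials of degree at most $D$, restricted to $\mathcal V$, form a finite-dimensional space. On it the $L^2$ and supremum norms are equivalent. Fix $\zeta_0\in\mathcal V$. By Markov's inequality, (F2) and a union bound, some realization of $X$ satisfies
$$
\sup_{\zeta\in\mathcal V}|h_j(X\zeta)|\le C,\qquad |h_j(X\zeta_0)|\ge 1/C\qquad(j\le p). \tag{3.1}
$$

*Choice of the real part.* Write
$$
\prod_jh_j(X\zeta)=H(\zeta)+(\zeta^\top\zeta)H_1(\zeta),
$$
where $H$ is harmonic and homogeneous of degree $s$. The second term vanishes on $\mathcal V$. Let $x$ maximize $|H|$ on the real unit sphere. This maximum is a norm on homogeneous polynomials of degree $s$ in $\ell$ variables, so $|H(x)|\ge c|H(\zeta_0)|\ge c$.

*Choice of the imaginary part.* Let $W\subset\mathbb R^\ell$ consist of all $y$ with
$$
x^\top y=0,\qquad a_i(Xy)=0,\qquad b_i(Xx,Xy)=0\qquad(i\le m),
$$
where $b_i(\cdot,\cdot)$ is the associated bilinear form. Its codimension is at most $2m+1$, so $\ell'=\dim W\ge2(2m+1)s^2$. For every unit vector $y\in W$, the point $x+\mathrm iy$ lies in $\mathcal V$, and $v=X(x+\mathrm iy)$ makes all $a_i(v)$ and $b_i(v)$ real.

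Average the Taylor expansion of $H$ over the unit sphere of $W$:
$$
\mathbb E_yH(x+\mathrm iy)=H(x)+\sum_{j\ge1}\frac{(-\Delta_W)^jH(x)}{2^jj!\,\ell'(\ell'+2)\cdots(\ell'+2j-2)}.
$$
Here $\Delta_W$ is the Laplacian along $W$. Since $H$ is harmonic, $(-\Delta_W)^jH=\Delta_{W^\perp}^jH$.

Kellogg's inequality [21] states that a unit directional derivative increases the maximum modulus of a homogeneous polynomial on the sphere by at most its degree. Therefore
$$
|\Delta_{W^\perp}^jH(x)|\le\big((2m+1)s^2\big)^j|H(x)|.
$$
The sum over $j\ge1$ thus has modulus at most $(e^{1/4}-1)|H(x)|\le|H(x)|/2$.

It follows that some $y$ gives $\prod_j|h_j(v)|\ge c$. Each factor is bounded above by (3.1), so each is also bounded below. ∎

### 3.3. Several variables

Now let $\theta=(a,B)$, with $a\in\mathbb R^n$ and $B$ real symmetric. Put
$$
|\theta|=\max\{\|a\|,\|B\|_F^{1/2}\},\qquad e_\theta(v)=\exp\big(a^\top v+\tfrac12v^\top Bv\big).
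$$
Then $|\theta-\theta'|$ is a metric. For $f=\sum_{i\le m}c_ie_{\theta_i}$ with real $c_i$, let $f_j$ be the homogeneous part of degree $j$, and define
$$
[f]_\lambda=\max_{j\le K}\lambda^j\|f_j\|.
$$
By definition,
$$
[f]_{\lambda'}\le(\lambda'/\lambda)^K[f]_\lambda\qquad(\lambda'\ge\lambda). \tag{3.2}
$$

**Proposition 3.4 (Dimension-free moment estimates).** *Suppose that $|\theta_i|\le R/\lambda$ for all $i$. The following hold with $C=C(m,R)$.*

1. *If $|\theta_i-\theta_j|\ge1/(R\lambda)$ for all $i\in I$ and $j\notin I$, then $[f^I]_\lambda\le C[f]_\lambda$.*
2. *If $|\theta|\le R/\lambda$, then $[fe_\theta]_\lambda\le C[f]_\lambda$.*
3. *For every $l\ge0$, we have $\lambda^l\|f_l\|\le C^{l+1}[f]_\lambda$.*

*Proof.* Rescaling $v$ reduces to $\lambda=1$. Claim 2 follows from the product inequality in (F1).

Apply Lemma 3.3 to the forms $a_i^\top v$ and $v^\top B_iv$. As the list $h_j$, take these forms, their pairwise differences in each degree, and all $f_j$ and $f^I_j$ with $j\le D$. At the resulting point $v$, the function $\tau\mapsto f(\tau v)$ satisfies the hypotheses of Lemma 3.2 with $CR$ in place of $R$. Hence, for $l\le D$,
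$$
\|f^I_l\|\le C|f^I_l(v)|\le C\max_{j\le K}|f_j(v)|\le C[f]_1.
$$
This proves claim 1. Taking $I$ to contain all indices proves claim 3 for $l\le D$.

For $l>D$, apply Lemma 3.1 to $\tau\mapsto f(\tau Z)$ with
$$
\rho=1+\max_i\max\big\{|a_i^\top Z|,\ |Z^\top B_iZ|^{1/2}\big\}.
$$
By (F1), $\|\rho\|_{L^{4l}}\le C\sqrt l$. Hölder's inequality and (F1) then give
$$
\|f_l\|\le C^ll^{-l/2}\,\|\rho^l\|_{L^4}\sum_{j\le D}\|f_j(Z)\|_{L^4}\le C^{l+1}[f]_1.\qquad∎
$$

## 4. Tail comparison for Gaussian mixtures

### 4.1. Decomposition of a signed mixture

Let $\nu=\sum_{i\le m}c_iG_i$ with $G_i=\mathcal N(a_i,\Sigma_i)$ and $\Sigma_i=\mathrm{Id}+B_i$. Write $\nu_I=\sum_{i\in I}c_iG_i$. The *generating function* of $\nu$ is
$$
f(v)=\int e^{v^\top x-v^\top v/2}\,d\nu(x)=\sum_ic_ie_{\theta_i}(v).
$$
If all $|\theta_i|<1$, then $d\nu/d\gamma\in L^2(\gamma)$, and its Hermite component of degree $l$ has $L^2$ norm $\|f_l\|$. By (F1),
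$$
\|d\nu/d\gamma\|_{L^q(\gamma)}\le\sum_lq^{l/2}\|f_l\|.
$$
Claim 3 of Proposition 3.4, with $R=1$, bounds this sum by a geometric series. So there is $C_1=C_1(m)\ge2$ such that, for $q\ge2$,
$$
\max_i|\theta_i|\le\frac1{C_1\sqrt q}\quad\Longrightarrow\quad\Big\|\frac{d\nu}{d\gamma}\Big\|_{L^q(\gamma)}\le C\,[f]_{C_1\sqrt q}. \tag{4.1}
$$
We now remove all restrictions on the parameters.

**Theorem 4.1 (Decomposition).** *Let $\nu=\sum_{i\le m}c_iG_i$ be any real combination of Gaussians on $\mathbb R^n$.*

1. *For each $q\ge2$, the indices can be partitioned into groups such that, for every group $I$ and every $o\in I$,*
$$
\Big\|\frac{d\nu_I}{dG_o}\Big\|_{L^q(G_o)}\le C(m)\,q^{m-1}\|\nu\|_1.
$$
2. *If $\|G_i-G_j\|_1\ge\kappa$ for all $i\in I$ and $j\notin I$, then $\|\nu_I\|_1\le C(m,\kappa)\|\nu\|_1$.*

*Proof.* We use induction on $m$. The case $m=1$ is trivial. Note that claim 1 with $q=2$ implies
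$$
|\nu|(A)\le C(m)\|\nu\|_1\max_iG_i(A)^{1/2}. \tag{4.2}
$$
Let $g_i$ be the density of $G_i$. Join $i$ and $j$ when $\int\min\{g_i,g_j\}\ge\omega$, where $\omega=\omega(m)>0$ is chosen in the next paragraph.

*Disconnected graph.* Split the indices into nonempty sets $S$ and $T$ with no edge between them. For $A=\{\sum_Sg_i\ge\sum_Tg_j\}$, we have
$$
\sum_{i\in S}G_i(A^c)+\sum_{j\in T}G_j(A)\le m^2\omega.
$$
By induction, (4.2) applies to $\nu_S$ and $\nu_T$. Choose $\omega$ so small that it gives $|\nu_S|(A^c)\le\|\nu_S\|_1/4$ and $|\nu_T|(A)\le\|\nu_T\|_1/4$. Then
$$
\|\nu\|_1\ge|\nu_S|(A)-|\nu_T|(A)+|\nu_T|(A^c)-|\nu_S|(A^c)\ge\tfrac12\big(\|\nu_S\|_1+\|\nu_T\|_1\big).
$$
Both claims follow from the induction hypothesis for $\nu_S$ and $\nu_T$.

*Connected graph.* The claims are affine invariant, so take $G_1=\gamma$. The overlap $\int\min\{g_i,g_j\}$ is at most $\int\sqrt{g_ig_j}$. For $\gamma$ and $\mathcal N(a,\Sigma)$, the latter integral equals
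$$
\exp\big(-\tfrac14a^\top(\mathrm{Id}+\Sigma)^{-1}a\big)\prod_l\Big(\frac{2\sqrt{\sigma_l}}{1+\sigma_l}\Big)^{1/2},
$$
where the $\sigma_l$ are the eigenvalues of $\Sigma$. Every factor is at most one. A lower bound on the product confines each $\sigma_l$ to a compact subset of $(0,\infty)$, and then bounds $\sum_l(\sigma_l-1)^2$ and $\|a\|$. Composing these bounds along paths gives $R=R(m)\ge1$ with
$$
|\theta_i|\le R,\qquad\|\Sigma_i^{-1/2}\|_{\rm op}\le R\qquad(i\le m).
$$
We treat this case in four steps.

*Step 1: total variation controls the moments.* Let $\rho=1/(2C_1R)$. Let $\nu'$ be the image of $\nu$ under the Markov kernel $x\mapsto\mathcal N(\rho x,(1-\rho^2)\mathrm{Id})$. Its generating function is $f(\rho v)$, and $\|\nu'\|_1\le\|\nu\|_1$.

For $g=d\nu'/d\gamma$, estimate (4.1) with $q=4$ gives $\|g\|_{L^4}\le C\|g\|_{L^2}$. Since $\|g\|_{L^2}\le\|g\|_{L^1}^{1/3}\|g\|_{L^4}^{2/3}$, we get $\|g\|_{L^2}\le C\|g\|_{L^1}$. Therefore
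$$
[f]_1\le\rho^{-K}\|g\|_{L^2}\le C\|\nu\|_1. \tag{4.3}
$$

*Step 2: passage to the scale of the tail.* Put $\lambda_*=C_1R\sqrt q$. We maintain a partition in which each group $I$ carries a scale $\lambda\in[1,\lambda_*]$ satisfying
$$
\operatorname{diam}I\le 2R/\lambda,\qquad[f^Ie_{-\theta_o}]_\lambda\le C\lambda^K[f]_1\quad\text{for all }o\in I. \tag{4.4}
$$
Diameters refer to the metric $|\theta_i-\theta_j|$. Start with one group and $\lambda=1$, which is allowed by claim 2 of Proposition 3.4.

Suppose a group has $\operatorname{diam}I>1/\lambda_*$. Raise its scale to $\lambda'=\max\{\lambda,1/\operatorname{diam}I\}\le\lambda_*$. By (3.2), property (4.4) persists, and now $1\le\lambda'\operatorname{diam}I\le2R$.

A set of at most $m$ points can be split into two nonempty parts whose distance is at least its diameter divided by $m$. Split $I$ in this way. Claim 1 of Proposition 3.4, applied to $f^Ie_{-\theta_o}$ for each $o\in I$, shows that both parts satisfy (4.4) at scale $\lambda'$ with a larger constant.

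There are at most $m-1$ splits, so the final constant depends only on $m$. One more use of (3.2) shows that every final group satisfies
$$
\operatorname{diam}I\le1/\lambda_*,\qquad[f^Ie_{-\theta_o}]_{\lambda_*}\le C\lambda_*^K[f]_1.
$$

*Step 3: proof of claim 1.* Fix a final group $I$ and $o\in I$. The map $x\mapsto\Sigma_o^{-1/2}(x-a_o)$ takes $G_o$ to $\gamma$. It takes $\nu_I$ to a measure with generating function $(f^Ie_{-\theta_o})(\Sigma_o^{-1/2}v)$.

This substitution multiplies $|\theta|$ by at most $R$, and norms in degree $j$ by at most $R^j$. So (4.1) applies. Since $K/2=m-1$, it gives
$$
\|d\nu_I/dG_o\|_{L^q(G_o)}\le C[f^Ie_{-\theta_o}]_{\lambda_*}\le Cq^{m-1}[f]_1. \tag{4.5}
$$
Together with (4.3), this proves claim 1.

*Step 4: proof of claim 2.* Summing (4.5) over the groups with $q=2$ gives $\|\nu\|_1\le C[f]_1$, for any choice of the coefficients $c_i$. In particular,
$$
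\|G_i-G_j\|_1\le C\big[(e_{\theta_i-\theta_j}-1)e_{\theta_j}\big]_1\le C|\theta_i-\theta_j|.
$$
The set $I$ in claim 2 is therefore at parameter distance at least $c\kappa$ from its complement. Proposition 3.4 and (4.3) give
$$
\|\nu_I\|_1\le C[f^I]_1\le C(m,\kappa)[f]_1\le C(m,\kappa)\|\nu\|_1.\qquad∎
$$

### 4.2. Relative error on rare events

**Theorem 4.2 (Tail comparison).** *Let $P,Q\in\mathcal G_n(M,w)$, let $P$ be $(k,\kappa)$-separated, and put $d=2(M-k)+1$. There is $C_2=C_2(M,\kappa)$ with the following property. If $q\ge2$ and*
$$
\varepsilon:=C_2\,q^d\,\|P-Q\|_1/w\le1,
$$
*then every Borel set $A$ satisfies*
$$
|P(A)-Q(A)|\le\varepsilon\,\min\{P(A),Q(A)\}^{1-1/q}.
$$

*Proof.* Let $\nu=P-Q$, listing the components of the two mixtures separately. If a nonempty set $I$ contains components of only one mixture, then $\|\nu_I\|_1\ge w$.

Join two components when their $\|\cdot\|_1$-distance is less than $\kappa/(2M)$. Each connected class has diameter less than $\kappa$, so there are at least $k$ classes. By claim 2 of Theorem 4.1, each class $S$ satisfies $\|\nu_S\|_1\le C\|\nu\|_1$, which is less than $w$ if $C_2$ is large. Every class therefore has at least two members. Hence none has more than $2M-2(k-1)=d+1$.

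Apply claim 1 of Theorem 4.1 to each $\nu_S$. For $C_2$ large, this gives at most $2M$ groups $I$ with
$$
\|d\nu_I/dG_o\|_{L^q(G_o)}\le Cq^d\|\nu\|_1\le\frac{\varepsilon w}{2M}\qquad(o\in I).
$$
In particular $\|\nu_I\|_1<w$, so each group contains components of both mixtures.

Choose $G_o$ to be a component of $P$. Then $G_o(A)\le P(A)/w$, and Hölder's inequality gives
$$
|\nu_I(A)|\le\frac{\varepsilon}{2M}P(A)^{1-1/q}.
$$
Sum over the groups. Choosing $G_o$ from $Q$ gives the same bound with $Q(A)$. ∎

For an event of probability $\alpha$, the choice $q=2L$ gives relative error $O(L^d\|P-Q\|_1/w)$. The construction in Section 5.2 shows that the exponent $d$ cannot be lowered.

## 5. Sample complexity of the chance constrained problem

### 5.1. Upper bound

**Theorem 5.1 (Sufficient sample size).** *Let $P\in\mathcal G_n(M,w)$ be $(k,\kappa)$-separated, and put $d=2(M-k)+1$. Let $L\ge1$ and $0<t\le L$. Let $Q$ be the estimator in (F4), computed from*
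$$
N\ge C(M,\kappa)\,\frac{n^4+\log(1/\beta)}{w^2}\left(\frac{L^d}{\max\{t,t^d\}}\right)^2
$$
*observations. With probability at least $1-\beta$, simultaneously for all $\mathcal U$, $F$ and $z$,*
$$
\mathcal U_P(e^{-t}\alpha)\subseteq\mathcal U_Q(\alpha)\subseteq\mathcal U_P(e^t\alpha). \tag{5.1}
$$
*In particular, for any cost $J$, every optimal solution of (1.1) under $Q$ is $t$-accurate for $P$.*

*Proof.* By (F4), with probability at least $1-\beta$,
$$
\|P-Q\|_1\le c\,w\,\max\{t,t^d\}/L^d, \tag{5.2}
$$
where $c=c(M,\kappa)$ can be made as small as we wish. We show that (5.2) implies (5.1).

Take $q=2L/\max\{1,t\}\ge2$ in Theorem 4.2. Since $\max\{t,t^d\}=\min\{1,t\}\max\{1,t\}^d$, we get $\varepsilon\le\min\{1,t\}/e$ for small $c$.

Let $a\in\{\alpha,e^{-t}\alpha\}$, so that $a\ge e^{-2L}$. If one of $P(A)$ and $Q(A)$ is at most $a$, then both are at most
$$
a\,(1+\varepsilon a^{-1/q})\le a\,\big(1+\min\{1,t\}\,e^{\max\{1,t\}-1}\big)\le e^ta.
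$$
Apply this to $A=\{\xi:F(u,\xi)\ge z\}$. ∎

The estimator uses only the data, $M$ and $w$. It needs no knowledge of $k$, $\kappa$, $\alpha$ or $t$.

Any $Q\in\mathcal G_n(M,w)$ satisfying (5.2) can take its place. The estimator of Ashtiani et al. [16] reaches total variation error $\eta$ from $Mn^2\eta^{-2}\operatorname{polylog}(Mn/(\eta\beta))$ observations. Replacing its output by a nearly closest member of $\mathcal G_n(M,w)$ reduces $n^4$ to $n^2$, at the price of that polylogarithmic factor.

### 5.2. Lower bound

Consider the simplest instance of (1.1):
$$
\underset{u\in\mathbb R}{\text{minimize}}\;\;u\qquad\text{subject to}\quad P(\xi\ge u)\le\alpha. \tag{5.3}
$$

**Theorem 5.2 (Necessary sample size).** *Let $1\le k\le M$, $d=2(M-k)+1$, $w\le1/(2M-1)$ and $\beta\le1/8$. There are $c,L_0>0$, depending only on $M$, such that the following holds for $L\ge L_0$ and $0<t\le cL$. Suppose that a possibly randomized rule is $t$-accurate for (5.3) with probability at least $1-\beta$, for every $(k,1)$-separated $P\in\mathcal G_1(M,w)$. Then its sample size satisfies*
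$$
N\ge c\left(\frac{L^d}{\max\{t,t^d\}}\right)^2\log\frac1\beta.
$$

*Proof.* Let $Y=\cos(2\pi U/d)$, with $U$ uniform on $\{0,\dots,d-1\}$. This variable takes $M-k+1$ values, each with probability at least $1/d$. Expanding powers of the cosine gives
$$
\mathbb EY^j=0\ \text{ for odd }j<d,\qquad\mathbb EY^d=2^{1-d}.
$$
For $0<\delta\le1/2$, define
$$
S_\pm=\mathbb E\,\mathcal N(0,1\pm\delta Y),\qquad P_\pm=\frac d{2M-1}S_\pm+\frac2{2M-1}\sum_{j=1}^{k-1}\mathcal N(-3j,\tfrac12).
$$
Both mixtures lie in $\mathcal G_1(M,w)$. They are $(k,1)$-separated, because distinct means differ by at least $3$ and all variances are at most $3/2$.

*The observations are hard to distinguish.* The generating function of $S_+-S_-$ is
$$
2\sum_{j\ge d,\ j\text{ odd}}\mathbb EY^j\,\frac{(\delta\tau^2/2)^j}{j!}.
$$
Since $\|\tau^{2j}\|^2=(2j)!\le4^j(j!)^2$, we obtain
$$
\|d(S_+-S_-)/d\gamma\|_{L^2(\gamma)}^2\le4\sum_{j\ge d}\delta^{2j}\le6\delta^{2d}.
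$$
The component with $Y=1$ shows that the density of $S_+$ with respect to $\gamma$ is at least $1/(2d)$. Relative entropy is jointly convex and is bounded by the $\chi^2$-divergence, so
$$
\mathrm{KL}(P_-\,\|\,P_+)\le12d\,\delta^{2d},\qquad\|P_+-P_-\|_1\le3\delta^d. \tag{5.4}
$$

*The tails differ.* Choose $r$ with $P_-(\xi\ge r)=e^{-t}\alpha$. All variances lie in $[1/2,3/2]$, so $r>0$ and $r^2\ge cL$, uniformly in $\delta$. Put
$$
g(s)=\Phi(-r/\sqrt s),\qquad T_\pm=\mathbb Eg(1\pm\delta Y).
$$
As a functional of $g$, the difference $T_+-T_-$ is supported on the $d+1$ nodes $1+\delta\cos(j\pi/d)$, $0\le j\le d$. It annihilates polynomials of degree below $d$ and takes the value $2^{2-d}\delta^d$ on $(s-1)^d$. It is therefore a multiple of the divided difference at these nodes. The Hermite–Genocchi formula gives
$$
T_+-T_-=\frac{2^{2-d}\delta^d}{d!}\,\mathbb Eg^{(d)}(1+\delta W),
$$
where $W$ is a convex combination of the numbers $\cos(j\pi/d)$ with weights uniform on the simplex.

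Let $\varphi=\Phi'$, and let $\mathrm{He}_j$ be the monic Hermite polynomial. By the heat equation, for $s\in[1/2,3/2]$ and $L_0$ large,
$$
g^{(d)}(s)=(2s)^{-d}\,\mathrm{He}_{2d-1}(r/\sqrt s)\,\varphi(r/\sqrt s)\ge c\,r^{2d}g(s).
$$
Let $y_*=\max(-Y)<1$. Then $T_-\le g(1+\delta y_*)$, and $W\ge(1+y_*)/2$ with probability at least $c$. Since $e^{y^2/2}\Phi(-y)$ is decreasing, we also have $g(s')/g(s)\ge e^{cr^2(s'-s)}$ for $1/2\le s\le s'\le3/2$. Combining these estimates gives
$$
T_+-T_-\ge c\,(\delta L)^de^{c\delta L}\,T_-.
$$
Each of the $k-1$ common components gives $[r,\infty)$ probability at most $T_-$. Hence $P_-(\xi\ge r)\le T_-$, and
$$
\frac{P_+(\xi\ge r)}{P_-(\xi\ge r)}\ge1+c\,(\delta L)^de^{c\delta L}.
$$
Set $\delta=C\max\{t^{1/d},t\}/L$ with $C$ large. The right side then exceeds $e^{2t}$. The hypotheses on $L$ and $t$ ensure that $\delta\le1/2$.

*Reduction to testing.* We now have $P_+(\xi\ge r)>e^t\alpha$. A $t$-accurate decision must satisfy $\hat u>r$ under $P_+$ and $\hat u\le r$ under $P_-$. The rule therefore distinguishes the two mixtures with both error probabilities at most $\beta$. The Bretagnolle–Huber inequality [22] gives
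$$
2\beta\ge\tfrac12\exp\big(-N\,\mathrm{KL}(P_-\,\|\,P_+)\big).
$$
The claim follows from (5.4), since $\delta^d=C^d\max\{t,t^d\}/L^d$. ∎

Appending independent standard normal coordinates extends the lower bound to every dimension. Theorems 5.1 and 5.2 thus prove (1.2) for fixed $n$, $M$, $\kappa$ and $w\le1/(2M-1)$.

### 5.3. Mixtures with many components

Some lower bound on the weights is needed. A distant component of weight $4\alpha$ changes the solution of (5.3), yet it is unlikely to appear in a sample much smaller than $1/\alpha$. The number of components must also be limited, even when no weight is much smaller than the average.

**Proposition 5.3 (Many components).** *For every sufficiently small $\alpha$, there is $M\le8L^2+2$ with the following property. Any rule that is $1$-accurate for (5.3) with probability at least $3/4$ on all of $\mathcal G_1(M,1/(2M-1))$ needs $N\ge c/\alpha$ observations, where $c$ is absolute.*

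*Proof.* Define $r$ by $\Phi(-r)=4e\alpha$, so that $r^2\le2L$. Put $\sigma=r^{-2}$ and $h=r^{-3}$, and let $\varphi_s$ be the density of $\mathcal N(0,s)$. Completing the square and applying Poisson summation gives, uniformly in $x$,
$$
\sum_{j\in\mathbb Z}h\,\varphi_{1-\sigma^2}(jh)\,\varphi_{\sigma^2}(x-jh)=\varphi_1(x)\big(1+O(e^{-r^2})\big).
$$
Keep the terms with $|jh|\le r-2/r$, and let $M-1\le2r^4+1$ be their number. The discarded terms have total mass at most $2\Phi(-r+3/r)=O(\alpha)$. After normalization we obtain a mixture $S$ with $\|S-\gamma\|_1=O(\alpha)$.

Let $V$ be the equally weighted mixture of the retained components, and put
$$
P_+=\tfrac12(\gamma+V),\qquad P_-=\tfrac12(S+V).
$$
Both lie in the stated class. Each retained mean is at least $2r$ standard deviations below $r$. Hence
$$
P_-(\xi\ge r)\le\Phi(-2r)\le\alpha/e,\qquad P_+(\xi\ge r)\ge2e\alpha.
$$
As before, the rule distinguishes $P_+$ from $P_-$. The laws of the two samples are at total variation distance $O(N\alpha)$, so $N\ge c/\alpha$. ∎

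## 6. Applications

### 6.1. Portfolio management

In the portfolio model of [1], log-returns follow a mixture. The exponential map to prices is part of $F$, so Theorem 5.1 applies directly. For fixed $t$, the worst-case sample sizes for the model classes used there have the following orders.

| Model | No separation | Two components separated | All components separated |
|---|---|---|---|
| $M=1$ | $L^2$ | not applicable | $L^2$ |
| $M=2$ | $L^6$ | $L^2$ | $L^2$ |
| $M=3$ | $L^{10}$ | $L^6$ | $L^2$ |

The exponent $2$ is the one suggested by the delta method. Each component that may coalesce with another costs a further factor $L^4$. Without separation, $N$ observations support thresholds down to $\exp(-\Theta(N^{1/(4M-2)}))$.

At logarithmic accuracy $t=\varepsilon L\ge1$, with $\varepsilon$ small, the requirement is of order $\varepsilon^{-2d}$. So the data requirement stays bounded as $\alpha\to0$ exactly when $t$ is at least a fixed fraction of $L$.

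These statements concern exact solutions of the fitted problem. For concave $F$, the first-order formulation of [1] is conservative, so its solutions inherit the feasibility half of (5.1). However, the logarithmic exactness of the large deviation estimate stated for mixtures in [1] can fail. Take
$$
P=\tfrac12\mathcal N(0,\operatorname{diag}(1,4))+\tfrac12\mathcal N(0,\operatorname{diag}(4,1)),\qquad F=-\log(e^{-\xi_1}+e^{-\xi_2}).
$$
Then $P(F\ge z)\le\Phi(-z)\Phi(-z/2)\le e^{-5z^2/8}$ for $z\ge0$. Yet the rate function of $P$ equals $2(z+\log2)^2/5$ at the failure point $\xi_1=\xi_2=z+\log 2$. None of our proofs uses that estimate.

### 6.2. Contaminated observations

Suppose the observations come from an unknown $P'$ with $\|P'-P\|_1\le\eta_0$, while the risk is measured under $P$. By (F4), Theorem 5.1 remains valid if
$$
\eta_0\le c\,w\max\{t,t^d\}/L^d.
$$
For fixed $w$, this order is optimal in the range of Theorem 5.2. If $\eta_0\ge C\max\{t,t^d\}/L^d$, then by (5.4) data drawn from $P_+$ are consistent with both $P_+$ and $P_-$. No sample size then gives a success probability above $1/2$ for both.

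### 6.3. Fitting in polynomial time

For fixed $M$, the algorithm of Moitra and Valiant [9] returns an $M$-component mixture within distance $\eta$ of $P$, with probability at least $1-\beta$. Its time and sample size are polynomial in $n$, $1/\eta$ and $1/\beta$. The output may have tiny weights, which we remove as follows.

Put $\varepsilon=c\max\{t,t^d\}/L^d$ and $w_j=w\varepsilon^j$, and run the algorithm with $\eta=w_{M+1}$. One of the $M+1$ intervals $(w_{j+1},w_j]$, $0\le j\le M$, contains no output weight. Delete all components of weight at most $w_{j+1}$ and renormalize. The result $Q$ satisfies
$$
P,Q\in\mathcal G_n(M,w_j),\qquad\|P-Q\|_1\le(2M+1)\varepsilon w_j.
$$
For small $c$, this is (5.2) with $w_j$ in place of $w$. A mixture satisfying (5.1) can therefore be fitted in time polynomial in $n$, $\log(1/\alpha)$, $1/t$, $1/w$ and $1/\beta$. This procedure is not claimed to attain the optimal sample size.

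## 7. Discussion and conclusions

Under a Gaussian mixture model with a fixed number of non-negligible components, rare chance constraints can be enforced from a sample that contains no failures. For fixed accuracy the cost is of order $\log^{4M-2}(1/\alpha)$ observations, and no assumption on the constraint function is needed. The gain depends on a parsimonious model: $O(\log^2(1/\alpha))$ components are enough to remove it.

Several questions remain. The constants in the upper bound come from a compactness argument and are not explicit, so they do not yet give numerical certificates for a particular data set. Explicit constants would also help locate the number of components at which the gain is lost. Our bounds match in $\alpha$, $t$ and $\beta$, but we have not determined the optimal joint dependence on $n$, $w$ and $L$. Finally, the results settle how much data (1.1) requires. Solving the fitted problem for a general constraint function remains a separate computational task.
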